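# A finite basis theorem for rounded systems of strict linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strict inequality $a'x>b$ with integer coefficients can be rounded to $a'x\ge b+1$ without losing integer solutions. We consider non-empty, possibly infinite, systems of such inequalities which are closed under combining one member with an inequality valid on a fixed bounded set. We prove that the rounded system is equivalent to a finite subsystem, and that the polytopes arising from a fixed bounded set are well-quasi-ordered by inclusion.

It follows that the Chvátal–Gomory closure of every bounded set, closed or not, is a rational polytope. This was known for compact convex sets. The same conclusion holds for arbitrary intersections of closures of uniformly bounded sets, for the two-halfspace closure of a bounded set, and for its verification closure with respect to any monotone cutting-plane procedure. We also give an integer existence theorem for systems of weak and strict inequalities with bounded solution set, and show that the integer hull of an open convex set, bounded or not, is locally a polytope at each of its points.

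## 1. INTRODUCTION

We are concerned with the integer solutions of a system

$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ \ a_t'x>b_t,\ t\in S\}\tag{1.1}$$

in $\mathbb R^n$, with arbitrary index sets and real coefficients. Its solution set is denoted by $F$. The *integer hull* of a set $X$ is $X_I=\operatorname{conv}(X\cap\mathbb Z^n)$.

Goberna, Jornet and Rodríguez [12] developed the existence theory, geometry and optimization of these systems over the reals. Their main tool is the relaxed system, in which all inequalities are made weak and whose solution set is $\operatorname{cl}F$ whenever $F\ne\emptyset$. This tool is lost over the integers, as $\{0<x<1\}$ shows. They also consider imposing a fixed positive slack on the strict inequalities, and observe that this can destroy the consistency of an infinite system. For integer data and integer unknowns, however, a slack of one is harmless. That operation is our subject.

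Let $\mathcal A_n$ be the set of affine functions $g(x)=a'x-b$ with $a\in\mathbb Z^n$ and $b\in\mathbb Z$. For $\Gamma\subset\mathcal A_n$, the strict system $\{g(x)>0,\ g\in\Gamma\}$ has the same integer solutions as its *rounded system*, whose solution set is

$$P(\Gamma)=\{x\in\mathbb R^n\mid g(x)\ge1,\ g\in\Gamma\}.$$

Given $X\subset\mathbb R^n$, put $\Gamma_X=\{g\in\mathcal A_n\mid g>0\text{ on }X\}$. The *Chvátal–Gomory closure* of $X$ is $\operatorname{cg}X=P(\Gamma_X)$. For compact $X\neq\emptyset$ this is the usual closure, defined by the cuts $a'x\ge\lceil\min_{y\in X}a'y\rceil$, $a\in\mathbb Z^n$.

The closure goes back to Chvátal [5]. Schrijver [17] proved that it is polyhedral for rational polyhedra and asked about irrational polytopes. His question was answered by Dunkel and Schulz [11] and, for all compact convex sets, by Dadush, Dey and Vielma [7]. Braun and Pokutta [3] gave a shorter proof, and Zhu [18] allowed the addition of a rational polyhedral cone. The proofs in [3] and [7] use compactness to lift cuts from faces. Moreover, $\operatorname{cg}F$ cannot in general be recovered by replacing $F$ with $\operatorname{cl}F$ or with compact subsets of $F$ (Example 3.1).

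For stronger closures, polyhedrality has been obtained for rational polyhedra and particular families of cuts [1, 2, 8]. We know of no earlier general polyhedrality theorem for the verification closures of Dey and Pokutta [10].

We show that a single elementary property of the strict system is enough. Given a bounded set $B\subset\mathbb R^n$, we call a non-empty set $\Gamma\subset\mathcal A_n$ *saturated over* $B$ if

$$g\in\Gamma,\quad h\in\mathcal A_n,\quad \lambda\in\mathbb Q,\ \lambda\ge0,\quad h>\lambda g\text{ on }B\quad\Longrightarrow\quad h\in\Gamma.\tag{1.2}$$

Only one member of $\Gamma$ appears in the premise, so $\Gamma$ need not be closed under sums. Our main result, Theorem 3.1, states that $P(\Gamma)$ is then defined by finitely many of its inequalities. It also states that, for fixed $B$, every sequence of such polytopes has a subsequence which is non-decreasing under inclusion.

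Section 2 proves the two lattice results behind this theorem, and Section 3 applies them to closures. Sections 4, 5 and 6 treat existence, geometry and optimization for the integer solutions of (1.1).

Several ingredients come from earlier work. Diophantine approximation is central in [3, 7, 11], and Proposition 1.1 below is a form of the approximation step in [3]. The cone generated by the cuts is studied in [18], and well-quasi-ordering arguments for cutting planes appear in [1, 8]. Lawrence's theorem on the closed subgroups of a torus which avoid an open set [14] is a finiteness result of a similar spirit. The new step is an induction on arbitrary subsets of a lattice, which needs neither convexity nor closedness.

We now fix the notation. We write $\operatorname{cone}H$ for the convex cone generated by $H$, with $\operatorname{cone}\emptyset=\{0\}$. Polytopes may be empty.

If $K$ is a polyhedral cone and $r\in K$, then $K+\mathbb Rr$ is defined by those inequalities of $K$ which are active at $r$. Hence $r$ has a neighborhood $U$ such that

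$$U\cap(K+\mathbb Rr)\subset K,\qquad K+\mathbb Rr\subset K+\mathbb R\tilde r\quad\text{for all }\tilde r\in U\cap K.\tag{1.3}$$

Let $\Lambda$ be a lattice spanning a Euclidean space $E$. For a unit vector $r\in E$, let $V_r$ be the smallest subspace which contains $r$ and is spanned by lattice points. Let $\pi_r$ be the orthogonal projection onto $V_r^\perp$. Then $\pi_r\Lambda$ is a lattice spanning $V_r^\perp$.

Kronecker's theorem (see [4]) says that the half-line $\mathbb R_+r$ is dense in the torus $V_r/(\Lambda\cap V_r)$. Since this torus is compact, for each $\eta>0$ there is $L>0$ such that

$$\text{for every }v\in V_r\text{ there are }z\in\Lambda\cap V_r,\ s\in[0,L]\text{ with }\|z-v-sr\|<\eta.\tag{1.4}$$

**PROPOSITION 1.1.** Let $r$ be a unit vector and $\eta>0$. There is a finite set $A\subset\Lambda\cap V_r$, whose points have the form $sr+w$ with $s>0$ and $\|w\|<\eta$, such that

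$$r\in\operatorname{cone}A,\qquad \operatorname{cone}A+\mathbb Rr=V_r.\tag{1.5}$$

**Proof.** In $V_r\cap r^\perp$, choose a simplex of full dimension with $0$ in its relative interior and with vertices $v_i$ of norm less than $\eta$. (It is $\{0\}$ if $\dim V_r=1$.) Applying (1.4) to $v_i+r$ with sufficient accuracy gives lattice points $u_i=s_ir+w_i$, where $s_i>0$ and the $w_i\in V_r\cap r^\perp$ are the vertices of a simplex with the same properties.

A positive combination of the $w_i$ vanishes, and $\operatorname{cone}\{w_i\}=V_r\cap r^\perp$. Hence $A=\{u_i\}$ satisfies (1.5). ■

## 2. FINITE BASES IN LATTICES

For $0<\varepsilon\le1$ and $g\in\Lambda$, define the *tube*

$$T_\varepsilon(g)=\{g\}\cup\{z\in\Lambda\mid \|z-\lambda g\|<\varepsilon\text{ for some }\lambda\in[0,\varepsilon]\},$$

and put $T_\varepsilon(G)=\bigcup_{g\in G}T_\varepsilon(g)$ for $G\subset\Lambda$. The same notation is used in the projected lattices. The triangle inequality gives

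$$T_{\varepsilon/2}\big(T_{\varepsilon/2}(G)\big)\subset T_\varepsilon(G).\tag{2.1}$$

For a unit vector $r$ and $\delta>0$, let

$$N(r,\delta)=\Big\{g\in\Lambda\ \Big|\ \|g\|>\delta^{-1},\ \big\|\,g/\|g\|-r\,\big\|<\delta\Big\}.$$

These sets shrink as $\delta$ decreases. On them, tubes can be lifted through $\pi_r$.

**LEMMA 2.1.** Let $r$ be a unit vector and $0<\varepsilon\le1$. There are $\delta>0$ and a finite set $A\subset\Lambda$ satisfying (1.5) such that, for all $g\in N(r,\delta)$,

(i) $A\subset T_\varepsilon(g)$; and

(ii) $T_{\varepsilon/3}(\pi_rg)\subset\pi_rT_\varepsilon(g)$.

**Proof.** Take $A$ from Proposition 1.1 and $L$ from (1.4), both for $\eta=\varepsilon/3$. Enlarge $L$ so that it exceeds the coefficients $s$ of the points of $A$, and put $\delta=\varepsilon/(3L)$. For $g\in N(r,\delta)$ and $s\in[0,L]$ we have

$$\frac{s}{\|g\|}\le\frac\varepsilon3,\qquad\Big\|sr-\frac{s}{\|g\|}\,g\Big\|\le\frac\varepsilon3.\tag{2.2}$$

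This proves (i).

For (ii), the point $\pi_rg$ lifts to $g$. Now let $\bar z\in\pi_r\Lambda$ satisfy $\|\bar z-\lambda\pi_rg\|<\varepsilon/3$, where $0\le\lambda\le\varepsilon/3$. Choose $z_0\in\Lambda$ with $\pi_rz_0=\bar z$, and let $v$ be the orthogonal projection of $\lambda g-z_0$ onto $V_r$. By (1.4) there are $z_1\in\Lambda\cap V_r$ and $s\in[0,L]$ with $\|z_1-v-sr\|<\varepsilon/3$.

The lattice point $z=z_0+z_1$ projects to $\bar z$, and

$$z-\lambda g-sr=(\bar z-\lambda\pi_rg)+(z_1-v-sr).$$

By (2.2), the number $\mu=\lambda+s/\|g\|$ lies in $[0,\varepsilon]$ and $\|z-\mu g\|<\varepsilon$. Thus $z\in T_\varepsilon(g)$. ■

**PROPOSITION 2.1.** For every $G\subset\Lambda$ and $0<\varepsilon\le1$, there is a finite set $H\subset T_\varepsilon(G)$ such that $G\subset\operatorname{cone}H$.

**Proof.** We use induction on $\dim E$, the case $E=\{0\}$ being trivial. We first show that each unit vector $r$ admits $\delta_r>0$ and a finite set $H_r\subset T_\varepsilon(G)$ with

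$$G\cap N(r,\delta_r)\subset\operatorname{cone}H_r.\tag{2.3}$$

Take $\delta$ and $A$ from Lemma 2.1 and put $G_r=G\cap N(r,\delta)$. If $G_r=\emptyset$ there is nothing to prove. Otherwise $A\subset T_\varepsilon(G)$.

By the induction hypothesis, $\pi_rG_r$ lies in the cone generated by a finite subset of $T_{\varepsilon/3}(\pi_rG_r)$. Lift this subset to $T_\varepsilon(G)$ by Lemma 2.1(ii), and let $H_r$ consist of the lifts together with $A$. By (1.5), the polyhedral cone $K=\operatorname{cone}H_r$ contains $r$, and

$$G_r\subset K+V_r=K+\mathbb Rr.$$

By (1.3), every $g\in G_r$ whose direction is sufficiently close to $r$ belongs to $K$. This proves (2.3).

Finitely many of the open balls with center $r$ and radius $\delta_r$ cover the unit sphere. The corresponding sets $N(r,\delta_r)$ contain all but finitely many lattice points. Let $H$ consist of the corresponding sets $H_r$ and the remaining points of $G$. ■

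The next result compares different subsets of the lattice.

**PROPOSITION 2.2.** Let $0<\varepsilon\le1$. For $j\in\mathbb N$, let $G_j\subset\Lambda$ and let $K_j$ be a polyhedral cone containing $T_\varepsilon(G_j)$. Then there is an infinite set $J\subset\mathbb N$ such that $G_j\subset K_i$ for all $i<j$ in $J$.

**Proof.** We again use induction on $\dim E$, the case $E=\{0\}$ being trivial. The hypothesis passes to subsequences. By Ramsey's theorem it is therefore enough to find one pair $i<j$ with $G_j\subset K_i$.

*A common subcone.* After passing to a subsequence, each lattice point belongs to $T_{\varepsilon/2}(G_j)$ either for finitely many $j$ or for all but finitely many $j$. Let $G^*$ be the set of points of the second kind. Proposition 2.1 gives a finite set $H\subset T_{\varepsilon/2}(G^*)$ such that $M=\operatorname{cone}H$ contains $G^*$. By (2.1), $H\subset T_\varepsilon(G_j)$ for all large $j$. Discarding finitely many terms, we have

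$$G^*\subset M\subset K_j\quad\text{for all }j.\tag{2.4}$$

*Directions at infinity.* Let $R$ be the set of unit vectors $r$ such that, for every $\delta>0$, the set $N(r,\delta)$ meets $G_j$ for infinitely many $j$. It is closed, hence compact.

For $r\in R$, Lemma 2.1(i), applied with $\varepsilon/2$, gives a set $A\subset G^*$ satisfying (1.5). Consequently $r\in M$ and $V_r\subset M+\mathbb Rr$. By (1.3) we can choose $\delta_r>0$ so small that Lemma 2.1(ii) holds for $\varepsilon$ on $N(r,\delta_r)$ and

$$V_r\subset M+\mathbb R\tilde r\quad\text{whenever }\tilde r\in R,\ \|\tilde r-r\|<\delta_r.\tag{2.5}$$

Choose a finite set $R_0\subset R$ such that the open balls with center $r\in R_0$ and radius $\delta_r$ cover $R$.

*Projection.* For $r\in R_0$, the sets $\pi_r\big(G_j\cap N(r,\delta_r)\big)$ and the polyhedral cones $\pi_rK_j$ satisfy our hypothesis in $V_r^\perp$, with $\varepsilon/3$ in place of $\varepsilon$. Applying the induction hypothesis successively for each $r\in R_0$, we obtain an infinite set of indices on which

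$$G_j\cap N(r,\delta_r)\subset K_i+V_r\quad\text{for all }i<j\text{ and }r\in R_0.\tag{2.6}$$

*Conclusion.* Let $i$ be the first of these indices, and suppose that each later index $j$ admits a point $g_j\in G_j\setminus K_i$. No value of $g_j$ occurs infinitely often, since it would belong to $G^*\subset K_i$. Hence $\|g_j\|\to\infty$, and along a subsequence $g_j/\|g_j\|$ converges to some $\tilde r\in R\subset K_i$.

Take $r\in R_0$ with $\|\tilde r-r\|<\delta_r$. For large $j$ in the subsequence we have $g_j\in N(r,\delta_r)$, so that (2.4)–(2.6) give

$$g_j\in K_i+V_r\subset K_i+M+\mathbb R\tilde r=K_i+\mathbb R\tilde r.$$

Applying (1.3) to $K_i$ at $\tilde r$, we get $g_j/\|g_j\|\in K_i$ for large $j$, a contradiction. ■

## 3. CHVÁTAL–GOMORY CLOSURES REVISITED

**THEOREM 3.1.** Let $B\subset\mathbb R^n$ be bounded.

(i) If $\Gamma$ is saturated over $B$, there are $g_1,\dots,g_m\in\Gamma$ such that every function $g-1$, $g\in\Gamma$, is a non-negative linear combination of $g_1-1,\dots,g_m-1$. Moreover, $P(\Gamma)=P(\{g_1,\dots,g_m\})$ is a rational polytope, contained in a box which depends only on $B$.

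(ii) If $\Gamma_1,\Gamma_2,\dots$ are saturated over $B$, there are indices $j_1<j_2<\cdots$ such that $P(\Gamma_{j_1})\subset P(\Gamma_{j_2})\subset\cdots$.

**Proof.** Identify affine functions with their coefficient vectors, so that $\mathcal A_n$ is the lattice $\mathbb Z^{n+1}$. Choose $\beta>0$ such that $|w(x)|\le\beta\|w\|$ for all affine $w$ and all $x\in B$. Put $\varepsilon=1/(2+\beta)$.

Let $\Gamma$ be saturated over $B$ and let $G=\{g-1\mid g\in\Gamma\}$. We claim that

$$T_\varepsilon(G)\subset G.\tag{3.1}$$

Suppose that $g\in\Gamma$, $h\in\mathcal A_n$ and $h-1=\lambda(g-1)+w$, with $0\le\lambda\le\varepsilon$ and $\|w\|<\varepsilon$. Since the last inequality is strict, we may take $\lambda$ rational. On $B$ we have

$$h-\lambda g=1-\lambda+w\ge1-\varepsilon-\beta\varepsilon>0.$$

Thus $h\in\Gamma$, which proves (3.1).

(i) By (3.1) and Proposition 2.1, $\operatorname{cone}G$ is generated by finitely many members of $G$. If $B\subset[-\rho,\rho]^n$ with $\rho\in\mathbb N$, then (1.2) with $\lambda=0$ shows that $\rho+1\pm x_i\in\Gamma$ for all $i$. Hence $P(\Gamma)\subset[-\rho,\rho]^n$.

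(ii) Let $G_j$ correspond to $\Gamma_j$. The cone $K_j=\operatorname{cone}G_j$ is polyhedral by (i), and it contains $T_\varepsilon(G_j)$ by (3.1). The inclusion $G_j\subset K_i$ implies $P(\Gamma_i)\subset P(\Gamma_j)$, so Proposition 2.2 gives the result. ■

Each of the next three corollaries is proved by exhibiting a saturated system. Part (ii) therefore applies to all these closures together, as long as the underlying sets lie in a common bounded set.

**COROLLARY 3.1.** If $X\subset\mathbb R^n$ is bounded, then $\operatorname{cg}X$ is a rational polytope defined by finitely many of its cuts. More generally, let $\{X_u,\ u\in U\}$ be any non-empty family of subsets of a bounded set. Then $\bigcap_{u\in U}\operatorname{cg}X_u$ is a rational polytope and equals a finite subintersection.

**Proof.** If all $X_u$ lie in $B$, then $\bigcup_u\Gamma_{X_u}$ is saturated over $B$. ■

**COROLLARY 3.2.** Let $X$ be bounded, and let $\mathcal I$ be a non-empty family of sets which contains all subsets of its members. Put

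$$\Gamma=\big\{g\in\mathcal A_n\ \big|\ \{x\in X\mid g(x)\le0\}\in\mathcal I\big\}.$$

Then $P(\Gamma)$ is a rational polytope defined by finitely many of its cuts.

**Proof.** The constant $1$ belongs to $\Gamma$. If $h>\lambda g$ on $X$ with $\lambda\ge0$, then every $x\in X$ with $h(x)\le0$ satisfies $g(x)<0$. Hence $\Gamma$ is saturated over $X$. ■

The *two-halfspace closure* of $X$ is

$$\mathcal H_2(X)=\bigcap_{g_1,g_2\in\Gamma_X}\{x\mid g_1(x)>0,\ g_2(x)>0\}_I.$$

For compact $X$ one may equivalently use pairs of closed rational halfspaces containing $X$. Basu and Jiang [2] introduced this closure and proved that it is polyhedral for rational polyhedra.

**COROLLARY 3.3.** If $X$ is bounded, then $\mathcal H_2(X)$ is a rational polytope.

**Proof.** We may assume $X\ne\emptyset$. Let $\Gamma$ consist of those $g\in\mathcal A_n$ for which there are $y\in\mathcal A_n$ and rational $\mu_1,\mu_2\ge0$ with

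$$g+\mu_1y>0\quad\text{and}\quad g+\mu_2(1-y)>0\quad\text{on }X.\tag{3.2}$$

Then $\Gamma\supset\Gamma_X$. Replacing $\mu_i$ by $\lambda\mu_i$ shows that $\Gamma$ is saturated over $X$. It remains to prove that $\mathcal H_2(X)=P(\Gamma)$.

At an integer point we have $y\le0$ or $y\ge1$, so the two inequalities in (3.2) imply $g\ge1$ there. After clearing denominators in (3.2), this gives $\mathcal H_2(X)\subset P(\Gamma)$.

Conversely, let $g_1,g_2\in\Gamma_X$ and $D=\{x\mid g_1(x)>0,\ g_2(x)>0\}$. We show that $P(\Gamma)\subset D_I$.

If the linear parts of $g_1$ and $g_2$ are dependent, then $D=\{x\mid a'x\in J\}$ for a primitive $a\in\mathbb Z^n$ and an open interval $J$. Rounding at the finite endpoints of $J$ gives

$$P(\Gamma)\subset\operatorname{cg}X\subset\{x\mid a'x\in\operatorname{conv}(J\cap\mathbb Z)\}=D_I.$$

Otherwise, after a unimodular change of variables, $g_1$ and $g_2$ depend on two coordinates only, and we may work in that plane. The set $D_I$ is the integer hull of $\{g_1\ge1,\ g_2\ge1\}$. It is two-dimensional, and it is a polyhedron by Meyer's theorem [15]. Write the inequality of one of its edges as $g\ge1$, where $g\in\mathcal A_2$ has primitive linear part. We must show that $g\in\Gamma$.

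This is clear if $g>0$ on $D$. If not, $D$ meets the line $g=0$. Complete $g$ to unimodular affine coordinates $(y,g)$. The edge contains two consecutive integer points. Adding to $y$ an integer constant and an integer multiple of $g$, we can thus arrange that $D$ contains $(0,1)$, $(1,1)$ and a point $(\theta,0)$ with $0\le\theta<1$. The integer points $(0,0)$ and $(1,0)$ are not in $D$, and so $\theta>0$.

One of $g_1,g_2$ is non-positive at $(0,0)$. Write it as $\alpha g+\beta y+\gamma$, with $\gamma\le0$. Its positivity at $(0,1)$ and $(\theta,0)$ gives $\alpha,\beta>0$. Hence $g+(\beta/\alpha)y>0$ on $D$. The same argument with $1-y$ in place of $y$ yields the second inequality in (3.2). ■

**REMARKS**

3.1. For one compact convex set, Corollary 3.1 is the theorem of [7], which contains that of [11]. The corollary also covers every bounded solution set of (1.1). It covers bounded projections of such sets as well, although these need not be solution sets of linear systems [12, Section 3].

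3.2. Let $X\neq\emptyset$ be bounded and $K=\operatorname{cone}\{d_1,\dots,d_k\}$, with $d_i\in\mathbb Z^n$. Then $\Gamma_{X+K}$ consists of those $a'x-b\in\Gamma_X$ with $a'd_i\ge0$ for all $i$. If $\varepsilon$ is small enough, the linear part $\tilde a$ of any point of the corresponding tubes satisfies $\tilde a'd_i>-1$, hence $\tilde a'd_i\ge0$. So (3.1) still holds, and $\operatorname{cg}(X+K)$ is a rational polyhedron. This contains the polyhedrality theorem of [17] and the sufficiency part of Zhu's theorem on such sums [18].

3.3. Let $M$ be a cutting-plane procedure which is monotone under inclusion and satisfies $M(\emptyset)=\emptyset$. The *verification closure* [10] of $X$ is defined by the cuts $g\ge1$, $g\in\mathcal A_n$, such that $M(\{x\in X\mid g(x)\le0\})=\emptyset$. Let $\mathcal I$ consist of all subsets of the sets $Y$ with $M(Y)=\emptyset$. Corollary 3.2 shows that this closure is a rational polytope for every such $M$ and every bounded $X$ for which it is defined.

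3.4. Let $X$ be bounded and let $\mathcal L$ be any non-empty family of sets without integer points. By Corollary 3.1, the rounded disjunctive closure $\bigcap_{L\in\mathcal L}\operatorname{cg}(X\setminus L)$ is a rational polytope. No assumption on the shape or width of the sets $L$ is needed. Rounding is essential, since the split closure of a strictly convex body need not be polyhedral [6].

3.5. Fix $s\ge1$, and let $X_u$ range over the sets obtained from a bounded set $X$ by adding fewer than $s$ successive Chvátal–Gomory cuts. Corollary 3.1 shows that the cuts having a derivation of *length* at most $s$ define a rational polytope. The classical statement concerns derivations of bounded *depth*.

The following example shows that the strict inequalities cannot be removed by compact approximation.

**EXAMPLE 3.1.** Let $F=\{x\in\,]-1,1[^2\ \mid x_2>\sqrt2\,x_1\}$. Rounding the four bounds gives $\operatorname{cg}F\subset\{0_2\}$.

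If $g\in\Gamma_F$, then $g(0_2)\ge0$. Equality would make $g$ a positive multiple of $x_2-\sqrt2x_1$, which is impossible. Hence $g(0_2)\ge1$, and $\operatorname{cg}F=\{0_2\}$.

In contrast, $\operatorname{cg}(\operatorname{cl}F)$ contains $(0,1)'$. Also, $\operatorname{cg}X=\emptyset$ for every compact $X\subset F$, because some linear function with integer coefficients is positive on $X$.

The next example shows the limits of Theorem 3.1.

**EXAMPLE 3.2.** (a) Saturation cannot be omitted. The functions $a'x+\|a\|+1$, with $a\in\mathbb Z^2$ and $\|a\|\in\mathbb Z$, are positive on the closed unit disc. The solution set of their rounded system is the disc itself.

(b) Boundedness cannot be omitted. Let $X=\{x\mid0\le x_2\le\sqrt2\,x_1\}$. Every $g\in\Gamma_X$ satisfies $g\ge g(0_2)\ge1$ on $X$. Moreover, $X$ is described by weak inequalities with integer coefficients. Hence $\operatorname{cg}X=X$, which is not a rational polyhedron.

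(c) The subsequence in (ii) need not be eventually constant. Let $F_j=\{x\in[-2,2]^2\mid jx_1+x_2+1>0\}$, $j\ge1$, and $Q=[0,1]\times[-1,0]$. Three vertices of $Q$ lie in $F_j$, and the fourth, $(0,-1)'$, lies in $\operatorname{cl}F_j$. Thus any $g\in\Gamma_{F_j}$ either satisfies $g\ge1$ on $Q$ or vanishes at $(0,-1)'$. In the second case it is a positive integer multiple of $jx_1+x_2+1$. Therefore $Q\cap\operatorname{cg}F_j=\{x\in Q\mid jx_1+x_2\ge0\}$, and the closures are pairwise distinct.

## 4. EXISTENCE OF INTEGER SOLUTIONS

Example 3.1 shows that $\operatorname{cg}F$ may contain integer points which do not solve $\sigma$. We therefore keep the original constraints when adding cuts, and define

$$F_0=F,\qquad F_{k+1}=F_k\cap\operatorname{cg}F_k.$$

All these sets have the same integer points.

**PROPOSITION 4.1.** Let $\sigma$ be the system in (1.1), with $F$ bounded.

(i) $F_1$ is the solution set of a finite system of weak and strict inequalities with integer coefficients.

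(ii) $F_2$ is a rational polytope.

(iii) $F_k=F_I$ for some $k$. In particular, $\sigma$ has an integer solution if and only if no $F_k$ is empty.

**Proof.** (i) Given $t\in W\cup S$, suppose that $a_t'x-b_t$ is not the zero function, and let $r$ be its positive multiple of norm one. Apply Proposition 1.1 in $\mathcal A_n$. Since $r\ge0$ on the bounded set $F$, for small $\eta$ every $u\in A$ satisfies $u+1>0$ on $F$. Hence $u\ge0$ on $\operatorname{cg}F$, and (1.5) gives $r\ge0$ on $\operatorname{cg}F$.

Thus every point of the rational polytope $\operatorname{cg}F$ solves the relaxed system. It follows that $F_1$ results from $\operatorname{cg}F$ by deleting the faces on which $a_t'x=b_t$, $t\in S$ (compare [12, Proposition 3.1]). There are finitely many faces. Each is the zero set in $\operatorname{cg}F$ of some $g\in\mathcal A_n$ which is non-negative there, and so it is deleted by the inequality $g>0$.

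(ii) Consider the finite system in (i). A strict member $g>0$ gives the cut $g\ge1$, and a weak member $g\ge0$ is the rounding of $g+1>0$. Hence $\operatorname{cg}F_1\subset F_1$, so that $F_2=\operatorname{cg}F_1$. Now apply Corollary 3.1.

(iii) From $F_2$ onwards we have the classical sequence of closures of a rational polytope. It reaches the integer hull after finitely many steps [5, 17]. ■

Theorem 3.1(ii) provides witnesses of non-integrality which do not depend on the system.

**PROPOSITION 4.2.** For every bounded $B\subset\mathbb R^n$ there is a finite set $Y\subset\mathbb Q^n$ with the following property. If $\Gamma$ is saturated over $B$ and $P=P(\Gamma)$ differs from $P_I$, then $P\setminus P_I$ meets $Y$.

**Proof.** All these polytopes lie in one box, so $P_I$ takes finitely many values. Fix a value $\Pi$, and consider the polytopes $P\ne\Pi$ of our family with $P_I=\Pi$. By Theorem 3.1(ii), they include no infinite strictly decreasing chain and no infinite antichain. Hence each contains one of finitely many minimal members. For each $\Pi$ and each minimal member, put in $Y$ a vertex of that member which lies outside $\Pi$. ■

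## 5. GEOMETRY

We now allow $F$ to be unbounded. The integer hull of a rational polyhedron is a polyhedron [15], but for irrational data it need not even be closed. Conditions for closedness and for local or global polyhedrality are studied in [9] and [16]. The next result places no restriction on the recession directions.

**PROPOSITION 5.1.** Let $F=C\cap Q$, where $C$ is convex and $Q$ is a rational polyhedron, and let $Z=F\cap\mathbb Z^n$.

(i) If $p\in Z\cap\operatorname{int}C$, there is a finite set $H\subset Z$ such that $Z-p\subset\operatorname{cone}(H-p)$.

(ii) Let $x$ be a convex combination of points of $Z$ in which some point of $\operatorname{int}C$ has positive weight. Then $F_I$ coincides near $x$ with the convex hull of a finite subset of $Z$. If $C$ is open, this holds at every $x\in F_I$.

**Proof.** (i) Translate so that $p=0_n$, and write $Q=\{x\mid q_i(x)\ge0,\ i=1,\dots,m\}$ with $q_i\in\mathcal A_n$. Let $g\in Z$, and let $z=\lambda g+w$ be an integer point with $0\le\lambda\le\varepsilon<1$ and $\|w\|<\varepsilon$.

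If $\varepsilon$ is small enough, independently of $g$, then $w/(1-\lambda)\in C$, and so $z\in C$ by convexity. Since $\lambda g\in Q$, for small $\varepsilon$ we also have $q_i(z)>-1$, hence $q_i(z)\ge0$. Thus $T_\varepsilon(Z)\subset Z$, and Proposition 2.1 applies.

(ii) Write $x=\sum_{i=1}^k\alpha_ip_i$ as a convex combination with $\alpha_i>0$, $p_i\in Z$ and $p_1\in\operatorname{int}C$. Take $H$ from (i) for $p_1$, and put $\Pi=\operatorname{conv}(H\cup\{p_1,\dots,p_k\})\subset F_I$.

An affine function which is non-negative on $\Pi$ and vanishes at $x$ also vanishes at $p_1$. By (i), it is then non-negative on $Z$. So $F_I$ satisfies all the inequalities of $\Pi$ which are active at $x$. Near $x$ these inequalities define $\Pi$, and therefore $F_I$ and $\Pi$ agree there. ■

In particular, suppose that $\sigma$ is finite and that its weak inequalities are rational. Then $F_I$ is locally a polytope at each of its points, whatever the real coefficients of the strict inequalities may be.

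**EXAMPLE 3.2(b) (revisited).** The corresponding statement for irrational weak inequalities is false. The integer solutions of $\{0\le x_2\le\sqrt2\,x_1\}$ generate the non-closed cone $\{0_2\}\cup\{x\mid0\le x_2<\sqrt2\,x_1\}$. Their convex hull is therefore not locally a polytope at $0_2$.

## 6. LINEAR OPTIMIZATION

Consider the problem

$$(IP)\qquad\operatorname{Inf}\ c'x\quad\text{s.t.}\quad x\in F\cap\mathbb Z^n.$$

In the continuous case, the optimality conditions of [12, Proposition 5.1] are shown to be necessary under a constraint qualification. In the setting of Proposition 5.1, the integer problem has a finite stopping rule which is both necessary and sufficient.

**PROPOSITION 6.1.** Let $F$, $Z$ and $p$ be as in Proposition 5.1(i). There is a finite set $H\subset Z$, independent of $c$, such that $p$ is optimal for $(IP)$ if and only if $c'p\le c'h$ for all $h\in H$. Moreover, if $p$ is the unique optimal solution, then it is strongly unique: there is $\kappa>0$ such that

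$$c'(z-p)\ge\kappa\|z-p\|\quad\text{for all }z\in Z.$$

**Proof.** Take $H$ from Proposition 5.1(i). The first assertion is immediate. If $p$ is the unique optimal solution, choose $\kappa>0$ so that the displayed inequality holds on the finite set $H$. By the triangle inequality it then holds on $p+\operatorname{cone}(H-p)$. ■

The condition $p\in\operatorname{int}C$ cannot be dropped. In Example 3.2(b), with $c=(\sqrt2,-1)'$, the origin is the unique optimal solution but is not strongly unique.

Our last result says that, within a fixed bounded set, the bounds supplied by the closures of Section 3 cannot be arbitrarily close to the integer optimum without being exact.

**PROPOSITION 6.2.** Given a bounded set $B\subset\mathbb R^n$ and $c\in\mathbb R^n$, there is $\delta>0$ with the following property. If $\Gamma$ is saturated over $B$ and $P=P(\Gamma)$ contains an integer point, then the gap

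$$\min_{x\in P_I}c'x-\min_{x\in P}c'x$$

is either zero or at least $\delta$.

**Proof.** Otherwise there are such polytopes $P_1,P_2,\dots$ whose gaps decrease strictly to zero. Passing to a subsequence, we may assume that they have the same integer hull. By Theorem 3.1(ii), $P_i\subset P_j$ for some $i<j$. The gap of $P_j$ is then at least that of $P_i$, a contradiction. ■

**REMARKS**

6.1. Our proofs give no numerical bounds. Nevertheless, $\operatorname{cg}F$ is computable when $F$ is bounded, convex and given by a semialgebraic formula with rational coefficients. This includes bounded sets defined by rational positive definiteness constraints.

Indeed, $\Gamma_F$ can be enumerated by quantifier elimination. A rational point $v$ lies outside $\operatorname{cg}F$ exactly when the convex semialgebraic set $\{(a,b)\mid a'x>b\text{ on }F,\ a'v<b+1\}$ contains an integer point, and this is decidable [13]. We add cuts in the order of enumeration until they define a polytope all of whose vertices belong to $\operatorname{cg}F$. Corollary 3.1 guarantees termination.

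6.2. The proof of Corollary 3.3 uses planar geometry and does not extend as it stands to closures defined by three or more halfspaces. Cuts involving continuous variables are also outside the scope of Theorem 3.1.
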